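# The Effect of a Single Edge on the Spatial Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the spatial reuse of slotted RTS/CTS scheduling can depend on one edge of the interference graph. In the ideal protocol of Bermolen, Jonckheere, Larroca and Moyal, a sender retries until it finds an available receiver. For this protocol, we prove that the largest change in the expected number of transmissions, over graphs of maximum degree $\Delta$, is $\exp(\Delta^{1+o(1)})$. Without retries it is at most $\exp(O(\log^3\Delta))$ if a failed request blocks its neighbors, and of order $\Delta$ if the request times out. We construct arbitrarily large graphs, with uniformly bounded degree moments of every order, in which one edge changes the spatial reuse of the ideal protocol by a constant. For degree tails bounded by $Ce^{-k^\gamma}$, the local weak limit determines the limiting spatial reuse of this protocol when $\gamma>1$, and can fail to do so when $\gamma<1$. Without retries it does so for every $\gamma>0$. The lower bounds are worst-case and asymptotic.

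## 1. Introduction

The interference graph of a wireless network is never known exactly. A pair of nodes near the reception threshold may hear each other in one slot and not in the next. Performance estimates are therefore computed from partial descriptions of the graph, on the understanding that a few misplaced edges do not matter.

This article tests that understanding for the RTS/CTS mechanism, as modeled by Bermolen, Jonckheere, Larroca and Moyal [1]. Nodes wake up in random order. A node that is still free sends a request (RTS) to a neighbor, the neighbor answers (CTS) if it is free too, and the pair silences its surroundings. The *spatial reuse* is the expected number of completed handshakes per node. In the *ideal* protocol of [1], an unanswered sender tries its other neighbors. In two variants it does not. Our question is how many transmissions can be gained or lost by deleting one edge.

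Three lines of research bear on this question.

- A first line computes greedy schedules on random graphs. The parking process, which has no receivers, is solved on the configuration model in [2, 3]. The handshake is added in [1], under a sixth moment condition on the degrees. A correction for clustering is proposed in [4], and greedy induced matchings of binomial random graphs are studied in [5].

- A second line shows that greedy schedules are local. For bounded degrees this follows by counting paths along which the wake-up times decrease [6, 7]. Krivelevich, Mészáros, Michaeli and Shikhelman [8] prove that the density of the parking process converges along locally convergent graphs, provided that the set reached by such paths is almost surely finite in the limit.

- A third line measures sensitivity directly (see [9] for a general framework). The closest result to ours is due to Censor-Hillel, Haramaty and Karnin [10]: in the parking process on *any* graph, changing one edge or one node changes at most one decision in expectation. An instability that magnifies a degree imbalance by a power of the degree appears in Keevash's study of greedy hypergraph matching [11].

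We know of no earlier sensitivity result for the handshake. It turns out to depend on what a sender does after a failure. The table gives the largest effect of one edge on the expected number of transmissions, over graphs of maximum degree $\Delta$.

| Protocol | Largest effect of one edge |
|---|---|
| Parking process [10] | at most $1$ |
| Failure with timeout | $\Theta(\Delta)$ |
| Failure without timeout | at most $\exp(O(\log^3\Delta))$ |
| Ideal | $\exp(\Delta^{1+o(1)})$ |

The cause of the last line is that retries can *increase* the rate at which a node is called, as its neighbors run out of other receivers. In Sec. 3 we use this to build subnetworks that switch on at prescribed times. In Sec. 4 we arrange them into an amplifier, in which one edge changes the spatial reuse by a constant, and we prove an upper bound with the same exponent. Sec. 5 treats the two variants. Sec. 6 shows that exponential degree tails mark the boundary at which local statistics stop determining the spatial reuse of the ideal protocol.

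Some ingredients are classical. Propagating a bit through layers of a greedy independent set goes back to the P-completeness of that problem [12], and protecting it with large bundles of nodes goes back to von Neumann [13]. The upper bound uses the decay of residual degrees in random greedy processes [14] and a shattering argument in the style of [15].

## 2. Context and assumptions

Let $G$ be a finite simple graph with $N$ nodes. Write $\mathcal N[x]$ for the set consisting of $x$ and its neighbors. Each node has an exponential clock of rate one, which rings once, and a uniformly random preference order on its neighbors. All these variables are independent.

Nodes are *unexplored*, *active* or *blocked*. The set $\mathcal U_t$ of unexplored nodes initially contains every node. When some nodes become active, all their remaining unexplored neighbors become blocked. A ring at a node that is not unexplored has no effect. When the clock of an unexplored node $s$ rings, one of the following rules applies [1, Secs. 3.1, 6.1, 6.2].

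1. **Ideal.** The node $s$ becomes active. If it has an unexplored neighbor, it *calls* the first one in its order, which also becomes active.
2. **Failure without timeout.** The node $s$ becomes active. It calls its first neighbor $r(s)$, if any, which becomes active if it is unexplored.
3. **Failure with timeout.** If $r(s)$ exists and is neither active nor blocked, then $s$ and $r(s)$ become active. Otherwise nobody is activated or blocked, and $s$ remains available as a receiver.

A *link* is created when a sender and its receiver become active together. Let $R(G)$ be the expected final number of links, so that the spatial reuse is $\theta(G)=R(G)/N$. The *sensitivity* of a protocol is

$$S(\Delta)=\sup|R(G)-R(G-uv)|,$$

where the supremum is over all graphs of maximum degree at most $\Delta$ and all their edges $uv$.

The subscripts $\mathrm{id}$, $\mathrm{fail}$ and $\mathrm{to}$ refer to the three protocols. Secs. 3 and 4 concern only the ideal one. Logarithms are natural, and $c,C$ denote positive absolute constants.

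## 3. Preliminaries

### 3.1. Rooted subnetworks

Let $\Gamma$ be a graph with root $v$, joined to a larger network only by edges at $v$. Its *isolated run* is the protocol on $\Gamma$ alone, with the same clocks and the induced orders. Let $\sigma$ be the time at which $v$ stops being unexplored in that run.

Until $v$ leaves $\mathcal U$, the other nodes of $\Gamma$ see the same statuses in both runs. This gives the following observation, which we use throughout.

> Unless an outside neighbor of $v$ becomes active strictly before $\sigma$, the root leaves $\mathcal U$ at time $\sigma$, with the same status as in the isolated run.

We then say that it leaves *from inside*. For the isolated run, set

$$A(t)=P(v\text{ is active at time }t),\qquad a=A',\qquad \varphi=\frac{a}{1-A}.$$

Statements about derivatives hold almost everywhere.

### 3.2. Relays

Let $d$ be a sufficiently large power of $4$, and put

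$$T=T_d=\frac1{d\log d}.$$

A *cell* consists of a root $v$, of $d$ *ballast* nodes forming a clique with $v$, and of $d$ pairwise non-adjacent *callers* joined to $v$. The ballast nodes are unexplored as long as $v$ is. Let $\Gamma_0$ be a cell.

Given a rooted graph $\Gamma$ and an integer $1\le K\le d$, the *relay* $\Phi_K(\Gamma)$ is a cell together with $d$ *decoys*. Each decoy is joined to all the callers, and to the roots of its own $K$ copies of $\Gamma$. The root of the relay is the root of its cell.

While decoys are available, the callers seldom choose the root. Once the copies of $\Gamma$ have blocked the decoys, the callers have no other choice. To measure this, associate with $\Phi_K(\Gamma)$ the function

$$H(t)=-K\log(1-A_\Gamma(t))=K\int_0^t\varphi_\Gamma .$$

For $\Gamma_0$ set $H\equiv\infty$. All rooted graphs in the rest of this section are obtained from $\Gamma_0$ by successive relays.

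**Lemma 3.1.** *For $t\le T$, every such graph satisfies $P(\sigma\le t)\le5dt$ and*

$$\tfrac13\min(d,e^{H(t)})\le a(t)\le\varphi(t)\le4\min(d,e^{H(t)}).\tag{1}$$

*Proof.* Consider a decoy with its $K$ copies, run in isolation. It is unexplored at time $t$ with probability $e^{-t-H(t)}$. Let $z$ be the probability that it is not active at time $t$. To become active, it must either ring or be called by one of the $K$ roots. Such a root must ring and must prefer the decoy to all its ballast nodes. Hence

$$1-z\le t+\frac{Kt}{d+1}\le2t .$$

The $d$ decoys follow their independent isolated runs until a clock of the cell rings or a decoy becomes active. Until then, the whole cell is unexplored. Therefore $P(\sigma\le t)\le(2d+1)t+2dt\le5dt$.

After either of these events, no caller can call the root. Indeed, an active decoy removes all the callers from $\mathcal U$, and if a clock of the cell rings first, then the root is removed. With $q=e^{-t-H(t)}/z$, the density of the event that a caller activates the root at time $t$ is thus

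$$d\,e^{-(2d+1)t}z^d\;\mathbb E\Big\{\frac1{1+\mathrm{Bin}(d,q)}\Big\}.\tag{2}$$

For $\Gamma_0$ the same formula holds with $z=1$ and $q=0$.

The expectation in (2) is at least $1/(1+dq)$ by Jensen's inequality. It is at most $\min(1,1/(dq))$, since it equals $(1-(1-q)^{d+1})/((d+1)q)$ for $q>0$. Uniformly in $t\le T$, as $d\to\infty$,

$$e^{-(2d+1)t}z^d=1-o(1),\qquad q=(1+o(1))e^{-H(t)},\qquad A(t)=o(1).$$

So (2) lies between $\frac12-o(1)$ and $1+o(1)$ times $\min(d,e^{H(t)})$.

The root's own clock adds at most $1$ to $a(t)$. The ballast also adds at most $1$, because each of its $d$ nodes chooses the root with probability $1/d$. Since $e^{H}\ge1$, (1) follows. ∎

Say that a relay has *threshold* $\tau\le T$ and *slope* $s>0$ if $H(\tau)=48$ and $H'\ge s$ on $[\tau,T]$. By (1), such a relay satisfies

$$\varphi\le4e^{48}\ \text{ on }[0,\tau],\qquad a\ge d/3\ \text{ on }\Big[\tau+\frac{\log d}{s},\,T\Big].\tag{3}$$

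The next lemma shows that a further relay delays this transition and makes it sharper.

**Lemma 3.2.** *Suppose that $\Gamma$ has threshold $\tau$ and slope $s$, and that $\tau+\frac{\log d}{s}+\frac{144}{Kd}\le T$. Then $\Phi_K(\Gamma)$ has slope $\min(Kd/3,\,2s)$ and a threshold $\tau_+$ with*

$$\frac6{Kd}\le\tau_+-\tau\le\frac{\log d}{s}+\frac{144}{Kd}.$$

*Proof.* Let $H$ and $\varphi$ belong to $\Gamma$, and let $H_+=K\int\varphi$. By (3), $H_+(\tau)\le4e^{48}/\log d\le24$. We have $H_+'\le4Kd$ on $[0,T]$, and $H_+'\ge Kd/3$ after time $\tau+(\log d)/s$. This gives both bounds on $\tau_+$.

Since $H'\ge s$ after $\tau$,

$$24\le H_+(\tau_+)-H_+(\tau)\le4K\int_\tau^{\tau_+}e^{H}\le\frac{4K}{s}\,e^{H(\tau_+)}.$$

Thus $Ke^{H(\tau_+)}\ge6s$. By (1), on $[\tau_+,T]$ we have $H_+'\ge\frac K3\min(d,e^{H(\tau_+)})\ge\min(Kd/3,2s)$. ∎

### 3.3. Timers

We need many subnetworks that switch on at different times. A single chain of relays would provide them, but they would be too large. We use a slow chain followed by a fast one.

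**Proposition 3.3.** *For every sufficiently large power $d$ of $4$, there are $\ell(d)$ rooted graphs, called timers of scale $d$, with*

$$\frac{d}{20\log^6d}\le\ell(d)\le d .$$

*Each has maximum degree at most $2d+1$, root degree $2d$, and at most $d^{5\sqrt d}$ nodes. Each has a window $[\alpha,\beta]\subset[T_d/4,T_d]$, and these windows are pairwise disjoint. Moreover,*

$$A(t)\le4e^{48}t\ \ (t\le\alpha),\qquad\int_\alpha^\beta a\ge\frac{\log^2d}{4d},\qquad P(\sigma\le T_d)\le\frac5{\log d}.\tag{4}$$

*Proof.* Put $m=\sqrt d$ and $p=\lceil\log^2d\rceil$.

Let $\Gamma_i=\Phi_m^i(\Gamma_0)$. By (1), $\Gamma_1$ has slope $md/3$ and threshold $\tau_1\le144/(md)$. By Lemma 3.2, as long as $\tau_i\le T/2$, the graph $\Gamma_{i+1}$ has slope $md/3$ and a threshold $\tau_{i+1}$ with

$$\frac6{md}\le\tau_{i+1}-\tau_i\le\frac{4\log d}{md}.$$

At least $m/(16\log^2d)-1$ consecutive indices $i$ therefore have $\tau_i\in[T/4,T/2]$, and they are all at most $m$. Keep those that are multiples of $p$.

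For each such $i$ and for $0\le j\le m$, let $\Gamma_{i,j}=\Phi_d^j(\Gamma_i)$. By induction and Lemma 3.2, this graph has slope $s_j=\min(d^2/3,\,2^jmd/3)$. Its threshold $\tau_{i,j}$ increases by at least $6/d^2$ at each step and satisfies

$$0\le\tau_{i,j}-\tau_i\le\sum_{j'<m}\Big(\frac{\log d}{s_{j'}}+\frac{144}{d^2}\Big)\le\frac{10\log d}{md}.$$

The last bound is $o(T)$, so the hypothesis of Lemma 3.2 holds at every step.

Keep the indices $j$ that are positive multiples of $p$. For these, $s_j=d^2/3$. The timers are the graphs $\Gamma_{i,j}$ that we have kept, with windows

$$[\alpha,\beta]=[\tau_{i,j},\ \tau_{i,j}+p/d^2].$$

Their number is as stated. Two windows with the same $i$ are disjoint because their starting points differ by at least $6p/d^2$. Two windows with different $i$ are disjoint because $6p/(md)>10\log d/(md)+p/d^2$.

The bounds (4) follow from (3) and Lemma 3.1, since $\int_\alpha^\beta a\ge(p-3\log d)/(3d)$. The degree bounds are clear from the construction. Finally, each of the at most $2m$ relays multiplies the number of nodes by at most $2d^2$, and $(2d+1)(2d^2)^{2m}\le d^{5m}$. ∎

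## 4. Sensitivity of the ideal protocol

### 4.1. One edge can change the spatial reuse

**Theorem 4.1.** *For every sufficiently large $\Delta$, there is a graph $G$ of maximum degree at most $\Delta$, with $N\ge\exp(\Delta/\log^{11}\Delta)$ nodes and an edge $hh'$, such that:*

*(i) $|\theta_{\rm id}(G)-\theta_{\rm id}(G-hh')|\ge c$;*

*(ii) for every $k\ge2$, the fraction of nodes of degree at least $k$ is at most $C\exp(-k/\log^{11}k)$.*

*Moreover, $S_{\rm id}(\Delta)\ge\exp(\Delta/\log^{11}\Delta)$.*

We place timers in layers of doubling size, in the order of their windows. A layer that is still mostly unexplored during its window blocks almost all of the next layer, which then leaves the following one free. The edge $hh'$ decides whether the even or the odd layers survive.

*Proof.* **Step 1: the graph.** Fix a sufficiently large power $d_*$ of $4$. Let $D$ be the largest power of $4$ with $2D\log^4D\le\Delta$. In this proof, $o(1)$ refers to $D\to\infty$ with $d_*$ fixed.

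List all timers of the scales $D,D/4,\dots,d_*$ in the order of their windows, with indices $j=0,\dots,L-1$. Since $T_{4d}<T_d/4$, their scales $d_j$ are non-increasing and $d_{j+1}\ge d_j/4$. Write $a_j$ for the activation density of timer $j$, $[\alpha_j,\beta_j]$ for its window, and $T_j=T_{d_j}$. Set $d_L=d_*$ and $\alpha_L=T_L=T_{d_*}$. Then $\beta_j\le\alpha_{j+1}$ for all $j<L$.

Take disjoint *layers* $V_0,\dots,V_L$ of sizes

$$n_j=2^jn_0,\qquad n_0=\lceil D\log^2D\rceil .$$

Complete the graph as follows.

- For $j<L$, each node of $V_j$ is the root of its own copy of timer $j$.
- Each node of $V_L$ is the root of a *probe*. It is joined to twelve further nodes, called its rim. Either all rims consist of four triangles, or all rims consist of three $4$-cycles.
- For $1\le j\le L$, choose $d_j$ independent uniformly random two-to-one maps from $V_j$ to $V_{j-1}$. Join each node to its images, merging parallel edges.
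- Add a *switch*. It consists of a node $h$ with $\lceil D\log^3D\rceil$ leaves, a node $h'$ with $\lceil D\log^4D\rceil$ leaves, and the edge $hh'$. Join $h$ to every node of $V_0$.

Until Step 5, probabilities include the choice of the maps, and the arguments apply to either kind of probe.

**Step 2: the switch.** We claim that, with probability $1-o(1)$:

- in $G$, the node $h$ never becomes active;
- in $G-hh'$, the node $h$ becomes active before $\alpha_0$.

For the first claim, let $t_1=1/(D\log^{7/2}D)$. With probability $1-o(1)$, a leaf of $h'$ rings before $t_1$, while $h$, $h'$, the leaves of $h$ and the nodes of $V_0$ do not. Then $h'$ becomes active and $h$ never does.

For the second, let $t_0=1/(D\log^{5/2}D)<\alpha_0$. With probability $1-o(1)$, a leaf of $h$ rings before $t_0$. By (4), the probability that a node of $V_0$ is active by then is at most $(4e^{48}n_0+n_1+1)t_0=o(1)$. Outside these exceptions, $h$ is active by time $t_0$.

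**Step 3: three estimates.** These hold in each of the two graphs. Put $V_{-1}=\{h\}$, $V_{L+1}=\emptyset$ and $\kappa=4e^{48}+3$.

*(a) Few nodes are active early.* A node of $V_j$ becomes active either from inside, or because a node of $V_{j-1}\cup V_{j+1}$ calls it. Each node calls at most once. Hence the number of nodes of $V_j$ active at time $\alpha_j$ is at most

$$X_j=\#\{v\in V_j\text{ active by }\alpha_j\text{ in isolation}\}+\#\{v\in V_{j-1}\cup V_{j+1}\text{ ringing by }\alpha_j\}.$$

This is a sum of independent indicators with mean at most $\kappa n_jT_j$. For $j<L$ this follows from (4), and for $j=L$ from the fact that a probe has thirteen clocks. By Chebyshev's inequality,

$$X_j\le2\kappa n_jT_j\qquad(0\le j\le L),\tag{5}$$

except with probability at most $\sum_j(n_jT_j)^{-1}\le2/\log D$.

*(b) Few nodes leave from inside.* By (4) and Chebyshev's inequality,

$$\#\{v\in V_j:\sigma_v\le T_j\}\le n_j/4\qquad(0\le j<L),\tag{6}$$

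except with probability at most $\sum_j8/n_j=o(1)$.

*(c) A surviving layer blocks the next one.* We expose the maps together with the dynamics, as in the configuration algorithm of [1]. The clocks of the switch are observed as they ring. When a layer node leaves from inside, we look at its isolated run up to that time. When a layer node becomes active, we look at all the values of the maps that involve it, and at its order if it is the sender. These data determine the evolution of the layers.

Given the history at time $t$, the maps are therefore independent, and uniform among those that agree with the exposed values. Independently of them, the isolated runs of the unexplored layer nodes are independent, each conditioned only on $\sigma_v>t$.

Let $v\in V_j$ and $w\in V_{j+1}$ be unexplored. None of their edges in the maps has been exposed. So each of the $d_{j+1}$ maps sends $w$ to $v$ with probability at least $1/n_j$, independently. As $d_{j+1}\le n_j$, the two nodes are adjacent with probability at least $d_{j+1}/(2n_j)$. Also, $v$ is activated from inside at rate $a_j(t)/P(\sigma_v>t)\ge a_j(t)$.

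Thus, while at least half of $V_j$ is unexplored, $w$ is removed from $\mathcal U$ at rate at least $d_{j+1}a_j(t)/4$. Integrating over the window and using (4), we get

$$P\big(w\in\mathcal U_{\beta_j},\ |V_j\cap\mathcal U_{\beta_j}|\ge n_j/2\big)\le\exp(-\log^2d_j/64).$$

By Markov's inequality, the implications

$$|V_j\cap\mathcal U_{\beta_j}|\ge n_j/2\quad\Longrightarrow\quad|V_{j+1}\cap\mathcal U_{\beta_j}|\le n_{j+1}T_{j+1}\qquad(0\le j<L)\tag{7}$$

all hold, except with probability at most $\sum_{d\ge d_*}d^2\log d\,\exp(-\log^2d/64)$. Here we used $\ell(d)\le d$ and $T_{j+1}\ge T_j$.

For $d_*$ and then $D$ large enough, in each of the two graphs the conclusion of Step 2 and the statements (5)–(7) hold together with probability at least $0.99$. Call this the *good event*.

**Step 4: propagation.** Work on the good event. Call $V_j$ *quiet* if at most $(2\kappa+1)n_jT_j$ of its nodes ever become active. By (5), this holds whenever $|V_j\cap\mathcal U_{\alpha_j}|\le n_jT_j$.

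Let $j<L$. Suppose that $V_{j-1}$ is quiet, or that $j=0$ and $h$ is never active. A node of $V_{j-1}$ has at most $2d_j$ neighbors in $V_j$ when $j\ge1$, and a node of $V_{j+1}$ has at most $d_{j+1}$. Since $\beta_j\le\alpha_{j+1}$, the number of nodes of $V_j$ with an active outside neighbor at time $\beta_j$ is at most

$$2d_j(2\kappa+1)n_{j-1}T_{j-1}+2\kappa d_{j+1}n_{j+1}T_{j+1}\le\frac{(6\kappa+1)n_j}{\log d_*}\le\frac{n_j}{100},\tag{8}$$

where the first term is absent for $j=0$. By (6), at least half of $V_j$ is unexplored at time $\beta_j$. By (7), $V_{j+1}$ is quiet.

In $G$, it follows that $V_1,V_3,\dots$ are quiet. In $G-hh'$, the node $h$ removes all of $V_0$ before $\alpha_0$, so $V_0,V_2,\dots$ are quiet.

Let $Q$ be the number of nodes of $V_L$ that become active. In one of the two graphs $V_L$ is quiet on the good event, and there $\mathbb EQ\le0.02\,n_L$.

In the other, $V_{L-1}$ is quiet on the good event. As in (8), at most $n_L/100$ nodes of $V_L$ then ever have an active outside neighbor. In isolation, the fate of the root of a probe is decided by the first ring, and the root becomes active with probability $\frac1{13}+\frac{12}{13}\cdot\frac13=\frac5{13}$. So in this graph $\mathbb EQ\ge(\frac5{13}-0.02)n_L$. Therefore

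$$|\mathbb EQ(G)-\mathbb EQ(G-hh')|\ge n_L/4.\tag{9}$$

**Step 5: counting links.** The links inside the timers also depend on the switch. We cancel their contribution by comparing the two kinds of probe. Write $G^\triangle$ and $G^\square$ for the two versions of the graph.

Both rims are $2$-regular on twelve nodes, and a rim is entirely unexplored as long as its root is. We can thus couple the two runs by using the same clocks, the same orders outside the rims, and the same set of rim nodes that rank their root first. All statuses outside the rims then agree, as do all links with an endpoint outside the rims.

If the root of a probe becomes active, no link is formed within its rim. Otherwise each cycle of the rim ends with exactly one link, which gives four links in $G^\triangle$ and three in $G^\square$. Hence

$$\mathbb E\{R(G^\triangle)-R(G^\square)\}=n_L-\mathbb EQ(G).$$

The same identity holds with $hh'$ deleted. Subtracting the two identities and using (9), we find a choice of the maps and of the kind of probe for which

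$$|R(G)-R(G-hh')|\ge n_L/8.\tag{10}$$

**Step 6: size and degrees.** The nodes in timers of scale $d$, roots included, have degree at most $6d$. For $d>d_*$, their number is at most

$$n_L\,2^{-\ell(d/4)}d^{5\sqrt d}\le n_L\exp(-d/\log^7d).$$

The timers of scale $d_*$ and the probes contain at most $Cn_L$ nodes, of degree at most $6d_*$. The switch has $o(n_L)$ nodes. So $n_L\le N\le Cn_L$, and (10) gives (i).

The only other nodes of degree greater than one are $h$ and $h'$, whose degrees are at most $2D\log^4D\le\Delta$. Since $n_L\ge2^{\ell(D)}\ge2^{D/(20\log^6D)}$, the preceding counts give (ii). Finally, $D\ge\Delta/(8\log^4\Delta)$, so $n_L/8\ge\exp(\Delta/\log^{11}\Delta)$ for large $\Delta$. With (10), this proves the remaining claims. ∎

### 4.2. An upper bound with the same exponent

**Theorem 4.2.** *For all $\Delta\ge2$, $S_{\rm id}(\Delta)\le\exp(C\Delta\log^2\Delta)$. Consequently, $S_{\rm id}(\Delta)=\exp(\Delta^{1+o(1)})$ as $\Delta\to\infty$.*

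*Proof.* Run the protocol on $G$ and on $G'=G-uv$, with the same clocks and the induced orders. Primes refer to $G'$, and distances are taken in $G$. The order of a node is revealed when it rings. Put

$$W=\Delta^{13},\qquad B=3\log^2W,$$

so that every ball of radius $12$ has at most $W$ nodes.

A ring activates a set $\mathsf A$ in $G$ and a set $\mathsf A'$ in $G'$, each of size at most two. It removes their closed neighborhoods from $\mathcal U$ and $\mathcal U'$ respectively. Call the ring *discordant* if $\mathsf A\ne\mathsf A'$ or if $\mathsf A\cup\mathsf A'$ contains $u$ or $v$. It suffices to bound the expected number of discordant rings.

**Step 1: loads.** The *load* of $x$ is $\Lambda_t(x)=\mathcal N[x]\cap\mathcal U_t$ if $x\in\mathcal U_t$, and the empty set otherwise. Define $\Lambda'_t(x)$ likewise. We use only the following properties: a load decreases with time, it lies within distance $2$ of $x$, it consists of unexplored nodes, and a ring at any of its members removes $x$.

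Call $x$ *heavy* if $t|\Lambda_{t-}(x)|>B$ or $t|\Lambda'_{t-}(x)|>B$ for some $t$. If $x_1,\dots,x_j$ are at pairwise distance at least $5$, then

$$P(x_1,\dots,x_j\text{ are all heavy})\le(2e^{-B})^j.\tag{11}$$

To see this, choose one of the two graphs for each $x_i$. Let $I_i(t)$ be the integral up to time $t$ of the size of its load in that graph, stopped when it reaches $B$. Let $\xi_i(t)$ indicate that no current member of this load has rung by time $t$ while $I_i<B$.

The loads are disjoint, so $\prod_i\xi_i(t)e^{I_i(t)}$ is a bounded martingale with mean one. If each $x_i$ is heavy in the chosen graph, monotonicity of the loads shows that this martingale ends at $e^{jB}$. Summing over the $2^j$ choices gives (11).

**Step 2: arrows.** The *carriers* of a ring are the nodes of $\mathsf A\cup\mathsf A'$. Each node is a carrier at most twice. At every ring, at time $t$ say, draw an arrow from each carrier to each node of

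$$\bigcup_{w\in\mathsf A}\Lambda_{t-}(w)\ \cup\bigcup_{w\in\mathsf A'}\Lambda'_{t-}(w).$$

Arrows have length at most $3$. Call the at most $2\Delta$ nodes of $\mathcal N[u]\cup\mathcal N[v]$ *seeds*.

*Every discordant ring has a carrier that can be reached from a seed by a possibly empty path of earlier arrows, with strictly increasing times.*

We prove this by induction in time. Let $s$ ring discordantly at time $t$. Then $s$ is a carrier, and we are done if it is a seed. Otherwise $s$ has the same neighbors in both graphs, and $\mathsf A\ne\mathsf A'$.

There is then a node $x$ that is activated in one graph and is no longer unexplored in the other. It is $s$ itself if $s$ is unexplored in only one graph. Otherwise it is the first neighbor of $s$ that is unexplored in at least one graph. Say that $x\in\mathsf A$ and $x\notin\mathcal U'_{t-}$, the other case being symmetric.

At the time $t'<t$ when $x$ left $\mathcal U'$, it stayed in $\mathcal U$. The ring at $t'$ was therefore discordant. It activated in $G'$ a node $w$ with $x\in\Lambda'_{t'-}(w)$. So each of its carriers sent an arrow to $x$, which completes the induction.

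An arrow leaving $x$ at time $t$ is *tame* if, just before $t$, all nodes within distance $2$ of $x$ have loads of size at most $B/t$ in both graphs. If it is not tame, there is a heavy node within distance $2$ of $x$.

Put $\mu(t)=\min(\Delta+1,B/t)$. The node $x$ can be a carrier only when a member of one of its two loads rings. Hence tame arrows leave $x$ in batches of size at most $4\mu(t)$, at rate at most $2\mu(t)$. Their conditional intensity, counted with multiplicity, is at most $g(t)=8\mu(t)^2$, and

$$J:=\int_0^\infty g(t)\,dt=16B(\Delta+1).\tag{12}$$

**Step 3: counting paths.** We shorten a path of arrows $x_0,\dots,x_n$ as follows. From the current node $x_i$, follow the next arrow if it is tame. Otherwise let $i'$ be the last index with $\operatorname{dist}(x_i,x_{i'})\le8$, and *jump* to $x_{\min(i'+1,n)}$.

The result is a sequence with the same endpoints, whose steps are labeled as tame arrows or jumps, and which has the following properties:

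- it starts at a seed, and each step has length at most $12$;
- its tame arrows have strictly increasing times;
- the origins of its jumps are at pairwise distance at least $9$, and each has a heavy node within distance $2$.

Let $Z_{i,j}$ count the labeled sequences with these properties that have $i$ tame arrows and $j$ jumps. The number of discordant rings is at most $2\sum_{i,j}Z_{i,j}$. We bound $\mathbb EZ_{i,j}$ in two ways.

First ignore the third property, and fix one of the at most $2^{i+j}$ labelings. From a given node and after a stopping time $\rho$, the conditional expected number of continuations with $i$ tame arrows and $j$ jumps is at most $W^j(\int_\rho^\infty g)^i/i!$. This follows by induction on the number of steps, since a jump has at most $W$ targets and tame arrows have intensity at most $g$. Thus

$$\mathbb EZ_{i,j}\le2\Delta\,2^{i+j}\,W^j\,J^i/i!.\tag{13}$$

Next ignore the second property. Choose the sequence, then a heavy node near the origin of each jump. These nodes are at pairwise distance at least $5$, so (11) gives

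$$\mathbb EZ_{i,j}\le2\Delta\,2^{i+j}\,W^{i+j}\,(2We^{-B})^j.\tag{14}$$

Take the geometric mean of (13) and (14) with weights $1-\eta$ and $\eta$, where $\eta=1/\log W\le1/2$. Since $W^\eta=e$ and $e^{-\eta B}=W^{-3}$,

$$\mathbb EZ_{i,j}\le2\Delta\,(2e)^i\Big(\frac{J^i}{i!}\Big)^{1-\eta}\Big(\frac{4e}{W^2}\Big)^j\le2\Delta\Big(\frac{(30J)^i}{i!}\Big)^{1-\eta}2^{-j}\le2\Delta\,e^{120J}\,2^{-i-j}.$$

The last step uses $(30J)^i/i!\le4^{-i}e^{120J}$. Summing over $i$ and $j$ yields

$$|R(G)-R(G')|\le16\Delta\,e^{120J}.\tag{15}$$

With (12) this is the upper bound. The last assertion follows from Theorem 4.1. ∎

## 5. Model extensions

### 5.1. Handshake failure without timeout

Without retries, each sender's intended receiver is fixed in advance. This allows a much better bound on the intensity of arrows.

**Proposition 5.1.** *For all $\Delta\ge2$, $S_{\rm fail}(\Delta)\le\exp(C\log^3\Delta)$.*

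*Proof.* We follow the proof of Theorem 4.2, but reveal all the orders at time $0$. Put $r(s)=s$ for an isolated node. For $x\in\mathcal U_t$, define the load by

$$\Lambda_t(x)=\{s\in\mathcal U_t:\ \{s,r(s)\}\cap\mathcal N[x]\cap\mathcal U_t\ne\emptyset\},$$

and likewise in $G'$. It contains $x$, has at most $\Delta^2+1$ elements, and has the properties listed in Step 1. So (11) holds.

The only carrier of a ring is now the ringing node, provided that it is unexplored in at least one graph. Arrows are defined as before and have length at most $3$.

To check the induction in Step 2, let a non-seed $s$ ring discordantly at time $t$. Its intended receiver is the same in both graphs. Take $x=s$ if $s$ is unexplored in only one graph, and $x=r(s)$ otherwise. As before, we may assume that $x\in\mathsf A$ and that $x$ left $\mathcal U'$ at a discordant ring at time $t'<t$, through the activation of some $w$. In both cases $s\in\mathcal U'_{t'-}$ and $x\in\mathcal N'[w]\cap\mathcal U'_{t'-}$. Hence $s\in\Lambda'_{t'-}(w)$, and $s$ received an arrow from that ring.

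A node now becomes a carrier at rate at most one. It sends no tame arrow after time $B$, since one of its own loads is non-empty. We may therefore take

$$g(t)=4\min(\Delta^2+1,B/t)\,\mathbf 1_{\{t\le B\}},\qquad J=4B\big(1+\log(\Delta^2+1)\big).$$

Step 3 is unchanged, and (15) gives the result. ∎

### 5.2. Handshake failure with timeout

This protocol reduces to the parking process, which selects the nodes of a graph in uniformly random order, skipping those with a selected neighbor. We use the following consequence of [10, Theorem 1]: deleting one node of any finite graph changes the expected number of selected nodes by at most one.

**Proposition 5.2.** *As $\Delta\to\infty$, $(\frac1{12}-o(1))\Delta\le S_{\rm to}(\Delta)\le4\Delta$.*

*Proof.* Condition on the orders. Say that two non-isolated senders $s$ and $s'$ conflict if the pairs $\{s,r(s)\}$ and $\{s',r(s')\}$ intersect or are joined by an edge. A sender succeeds exactly when it conflicts with no earlier successful sender. The successful senders thus form the parking process on the conflict graph.

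Delete from the conflict graphs of $G$ and $G-uv$ all senders in $\mathcal N[u]\cup\mathcal N[v]$. There are at most $2\Delta$ of them, and the two remaining graphs coincide. Applying [10] to each deletion in each graph gives the upper bound.

For the lower bound, put $n=\Delta-1$. Attach $n$ paths of length two to $u$ and $n$ leaves to $v$. The first ring in the component of $u$ either activates or blocks $u$. The tree formed by $u$ and its paths ends with at most one link in the first case, and with $n$ links in the second. The probability of the first case tends to $1/4$ without the edge $uv$, and to $1/6$ with it. All other edges contribute at most one link. ∎

## 6. Large graph limit

A sequence of graphs *converges locally* if, for every $r$, the ball of radius $r$ around a uniformly chosen node converges in distribution. Say that the sequence has *$\gamma$-tails* if, for some constant $M$, the fraction of nodes of degree at least $k$ is at most $Me^{-k^\gamma}$ for every $k$ and every graph of the sequence.

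**Theorem 6.1.** *(i) Let $(G_n)$ converge locally and have $\gamma$-tails for some $\gamma>0$. Then $\theta_{\rm to}(G_n)$ and $\theta_{\rm fail}(G_n)$ converge. If $\gamma>1$, so does $\theta_{\rm id}(G_n)$. These limits depend only on the local limit.*

*(ii) There is a locally convergent sequence, with $\gamma$-tails for every $\gamma<1$, along which $\theta_{\rm id}$ does not converge.*

*Proof.* (i) Let $G_n^{K}$ be obtained from $G_n$ by deleting all edges with an endpoint of degree greater than $K$. Perform these deletions in decreasing order of the original degrees. When the nodes of degree $k$ are treated, the current maximum degree is at most $k$. Hence

$$|\theta(G_n)-\theta(G_n^{K})|\le M\sum_{k>K}k\,e^{-k^\gamma}S(k).$$

By Theorem 4.2 and Propositions 5.1 and 5.2, in each stated case the right side tends to zero as $K\to\infty$, uniformly in $n$.

For fixed $K\ge2$, the graphs $G_n^K$ converge locally and have bounded degrees, so the argument of [6, 7] applies. The outcome of a ring at $s$ depends only on the order of $s$ and on the outcomes of earlier rings within distance $3$. A chain from $s$ of $j$ such steps, with decreasing clock times, exists with probability at most $K^{4j}/j!$. The probability that $s$ is the sender of a link is therefore uniformly approximated by a function of a bounded ball around $s$.

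It follows that $\theta(G_n^K)$ converges, to a limit determined by the local limit of $(G_n)$. Letting $K\to\infty$ proves (i).

(ii) Take the graphs $G$ of Theorem 4.1, with $\Delta\to\infty$. They have $\gamma$-tails for every $\gamma<1$, and so do the graphs $G-hh'$. A family of finite graphs with uniformly integrable degrees is tight for local convergence [16, Theorem 3.1]. We may thus pass to a subsequence along which $G$ converges locally.

The degrees of $h$ and $h'$ tend to infinity. By tightness, a ball of fixed radius around a uniform node contains one of them with probability tending to zero. So $G-hh'$ has the same local limit. The sequence that alternates between $G$ and $G-hh'$ converges locally, while by Theorem 4.1(i) its spatial reuse does not converge. ∎

The degree distributions in part (ii) converge and have bounded moments of every order, far more than the sixth moment required in [1]. There is no conflict with the limit theorem of [1], which concerns the uniformly random graph with those degrees. The example shows that, for general graphs with such degrees, even the statistics of all finite neighborhoods do not determine the spatial reuse.

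## 7. Conclusions and future works

Allowing a sender to retry changes the worst-case effect of one edge from at most quasi-polynomial in the maximum degree to $\exp(\Delta^{1+o(1)})$. It also changes which degree tails guarantee that the spatial reuse can be estimated locally.

Our examples are designed for the purpose and their constants are very large, so they do not show that typical networks are unstable. We have not determined whether $\log S_{\rm id}(\Delta)$ is exactly of order $\Delta$, what happens at $\gamma=1$, or whether $S_{\rm fail}$ is polynomial. It would also be useful to know whether comparable amplification can occur in geometric interference graphs, or with a bounded number of retries.
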